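# The Price of a Wrong Value Function in Single-Trajectory Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models can be aligned offline from *single-trajectory* data, in which each prompt comes with one response and one reward. Direct Reward Optimisation (DRO) does so by fitting a value function alongside the policy, and it is biased when that function is wrong. We ask whether this bias belongs to the algorithm or to the data. Suppose that the optimal policy at regularisation $\tau$ lies in a class of $M$ policies, that an unknown behaviour policy covers it with constant $C$, and that the value function is known only to within $\sigma$. We show that the bias can be removed, and we find the minimax regret together with its leading constant. With $n$ exact rewards and $C\ge3$, the regret is asymptotic to
$$\frac{\sigma^2\log^2(2C-1)}{8\tau\log^2(n/\log M)}.$$
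We also find the sharp asymptotics for all $C>1$ and under Gaussian reward noise. With random thumbs-up/down feedback, the minimax regret does not vanish. For real-valued rewards the value function is therefore dispensable, but dispensing with it costs exponentially many samples.

## 1 Introduction

Logs of user feedback are attractive for alignment because they need no second response to compare against. Richemond et al. (2024) introduced DRO for such data. It regresses the reward on the sum of a policy log-ratio and a value function $V(x)$. Their Theorem 1 shows that joint minimisation recovers the optimal pair $(\pi^*,V^*)$, and their Proposition 1 bounds the bias caused by an inexact $V$. They also ask whether $V$ can be eliminated, and find that the natural policy-only loss needs two responses per prompt.

Later work supports the need for $V$. Cao et al. (2026) prove that, in a broad family of off-policy gradient updates, consistency requires either importance weights or a baseline equal to $V^*$. Yet the logging policy may be unknown, and $V^*$ may be far more complicated than $\pi^*$: adding an arbitrary function of the prompt to the reward changes $V^*$ and leaves $\pi^*$ untouched.

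These results concern particular losses. We ask about all algorithms: *with one response per prompt, an unknown behaviour policy and a wrong value function, how well can $\pi^*$ be learned?* Our contributions are as follows.

- We show that a ratio of two exponential moments of the reward recovers the policy, without knowledge of $V^*$ or of the behaviour policy.
- We turn this into an estimator for arbitrary finite policy classes, under coverage of the optimal policy alone.
- We prove matching lower bounds, including the constant, for exact rewards and for Gaussian noise.

## 2 Background

**Regularised policy optimisation.** Prompts $x\sim\rho$ lie in a countable set and responses $y$ in a finite set. Rewards $r(x,y)$ lie in $[0,1]$, and $\pi_{\rm ref}$ has full support. Write $g_\pi=\tau\log(\pi/\pi_{\rm ref})$. The policy $\pi^*$ that maximises expected reward minus $\tau\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ satisfies
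$$r(x,y)=V^*(x)+g_{\pi^*}(x,y),\qquad V^*(x)=\tau\log\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}e^{r(x,y)/\tau}.\tag{1}$$
The regret of $\pi$ in this objective is $\mathrm{Reg}(\pi)=\tau\,\mathbb E_{x\sim\rho}\mathrm{KL}(\pi(\cdot|x)\|\pi^*(\cdot|x))$. DRO minimises the mean square of the *residual* $r-V-g_\pi$.

**Models and instances.** Fix $\tau>0$, $C>1$ and $\sigma\in(0,1/2]$. The learner knows a *model*, which consists of $\pi_{\rm ref}$, a function $V$ with values in $[0,1]$, and a class $\Pi$ of at most $M$ policies with $|g_\pi|\le1$. By (1), this last restriction never excludes $\pi^*$. An *instance* $(\rho,\mu,r)$, with behaviour policy $\mu$, is unknown and satisfies
$$\pi^*\in\Pi,\qquad \pi^*\le C\mu,\qquad |V-V^*|\le\sigma .\tag{2}$$
The choice $V\equiv\sigma=1/2$ assumes nothing about $V^*$.

**Feedback.** We observe $n$ independent triplets $(x_i,y_i,r_i)$ with $x_i\sim\rho$ and $y_i\sim\mu(\cdot|x_i)$. We consider three kinds of feedback:

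- *Exact*, as in Richemond et al.: $r_i=r(x_i,y_i)$.
- *Gaussian*: independent $N(0,\nu^2)$ noise is added, with $\nu>0$ known.
- *Thumbs*: $r_i$ is Bernoulli with mean $r(x_i,y_i)$.

The minimax regret is
$$\mathcal R(n,M)=\sup_{\text{models}}\ \inf_{\hat\pi}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Reg}(\hat\pi),$$
where $\hat\pi$ need not belong to $\Pi$.

**Conventions.** Let $L=\log(n/\log M)$. Asymptotic statements hold as $L\to\infty$ with $\tau,C,\sigma,\nu$ fixed, uniformly over $M\ge2$, models and instances. To keep $\pi$ for policies, we write $\varpi=3.14159\ldots$ The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $H^2/2\le\mathrm{TV}\le H$.

## 3 Policy optimisation with a wrong value function

We first state the main result and the identity behind it. We then show that the identity is stable, and derive an algorithm.

### 3.1 Minimax regret with single-trajectory data

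Define
$$\kappa(C)=\max_{0<\theta\le1}\ \theta\log^2\Big(1+\frac{2(C-1)}{\theta}\Big).$$
This equals $\log^2(2C-1)$ above the threshold $C\approx2.961$. Below the threshold it is linear, approximately $1.295\,(C-1)$.

**Theorem 1.** *With exact feedback,*
$$\mathcal R(n,M)=(1+o(1))\,\frac{\kappa(C)\,\sigma^2}{8\tau L^2}.$$
*With Gaussian feedback,*
$$\mathcal R(n,M)=(1+o(1))\,\frac{\kappa(C)\,\sigma^2\log^2L}{2\varpi^2\tau L^2}.$$
*With thumbs feedback, $\mathcal R(n,M)\ge c(\tau,C,\sigma)>0$ for all $n$ and all $M\ge2$.*

The upper bounds are proved in Section 3.3 and the lower bounds in Appendix A.3. Both formulas have the form $\kappa(C)/(2\tau\Lambda^2)$, where
$$\Lambda=\frac{2L}{\sigma}\quad\text{(exact)},\qquad \Lambda=\frac{\varpi L}{\sigma\log L}\quad\text{(Gaussian)}.$$

**Remarks.** For exact feedback and $C\ge3$, the number of samples needed for regret $\varepsilon\to0$ is
$$\log M\cdot(2C-1)^{(1+o(1))\,\sigma/\sqrt{8\tau\varepsilon}}.$$
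If $\sigma=0$, or if each prompt has two responses, $O(\log M/\varepsilon)$ samples suffice (Appendix B). A better but still inexact value function only rescales the exponent. The Gaussian constant does not depend on the noise level.

**Recovering the policy from two exponential moments.** Fix a prompt, drop it from the notation, and put $z=r-V$. Let $\mathcal Q(\pi)$ be the set of laws $Q$ of $(y,z)$ under which the residual $u=z-g_\pi(y)$ satisfies, almost surely,
$$|u|\le\sigma,\qquad Q(y\mid u)\ge\pi(y)/C\quad\text{for all }y.$$
By (1) and (2), the true law lies in $\mathcal Q(\pi^*)$. So does any mixture of such laws over prompts that the model treats alike.

Let $Q_y$ be the restriction of $Q$ to response $y$. For $a<b$, define
$$F_Q(y,\lambda)=\int e^{\lambda z}dQ_y,\qquad Z_Q(\lambda)=\int e^{\lambda u}dQ,$$
$$\psi_Q(y)=\frac1{b-a}\log\frac{F_Q(y,b)}{F_Q(y,a)},\qquad m_Q=\frac1{b-a}\log\frac{Z_Q(b)}{Z_Q(a)}.$$
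The two ratios are weighted averages of $e^{(b-a)z}$ and $e^{(b-a)u}$. Hence $|\psi_Q|\le3/2$ and $|m_Q|\le\sigma$.

**Proposition 1.** *Let $Q\in\mathcal Q(\pi)$ and $D=(b-a)(\psi_Q-g_\pi-m_Q)$. Then*
$$\mathbb E_{\pi}e^{|D|}\le2C-1,\qquad \mathbb E_\pi D^2\le\kappa(C).$$

*Proof.* Reweighting $Q$ by a function of $u$ does not change the law of $y$ given $u$. So
$$q_\lambda(y):=e^{-\lambda g_\pi(y)}F_Q(y,\lambda)/Z_Q(\lambda)\ \ge\ \pi(y)/C,\tag{3}$$
and $q_\lambda$ is a probability vector. Since $D=\log(q_b/q_a)$,
$$\pi e^{|D|}\le C\max(q_a,q_b)\le C(q_a+q_b)-\pi.$$
Summing over $y$ gives the first claim.

The function $\log^2(1+w)$ vanishes at $0$, increases, and is first convex and then concave. Its least concave majorant is therefore the increasing function $\max_{0<\theta\le1}\theta\log^2(1+w/\theta)$. Jensen's inequality with $w=e^{|D|}-1$ gives the second claim. ∎

The function $\psi_Q$ depends only on the law of $(y,z)$. As $b-a\to\infty$, it recovers $g_\pi$ up to a constant, and hence recovers $\pi$.

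### 3.2 Approximation error

Large exponents are hard to estimate. The next result shows that the data support $b-a\approx\Lambda$. Write $\tilde Q$ for the law of the observation $(y,r_i-V)$ when $(y,z)\sim Q$.

**Proposition 2.** *Consider exact or Gaussian feedback. Let $\pi_1,\dots,\pi_k\in\Pi$ and $Q_j\in\mathcal Q(\pi_j)$, and suppose that $H^2(\tilde Q_1,\tilde Q_j)\le2L^9e^{-L}$ for all $j$. Then some distribution $\bar\pi$ satisfies*
$$\max_j\ \tau\,\mathrm{KL}(\bar\pi\|\pi_j)\le(1+o(1))\frac{\kappa(C)}{2\tau\Lambda^2},$$
*uniformly in $k$.*

The proof is in Appendix A.2. It takes $\bar\pi\propto\pi_{\rm ref}e^{\psi_{Q_1}/\tau}$, with $a$ and $b$ adapted to $Q_1$.

### 3.3 An optimal algorithm

Set $k=\lceil L^3\rceil$ and $\alpha=L^6e^{-L}$. A prompt *separates* a tuple $J=(\pi_1,\dots,\pi_k)\in\Pi^k$ if, at that prompt, there are positive measurable functions $E_1,\dots,E_k$ of the observation with
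$$\int E_j\,d\tilde Q\le1\ \text{ for all }Q\in\mathcal Q(\pi_j),\qquad \prod_jE_j\ge e^{k\alpha}\ \text{ everywhere}.\tag{4}$$
Fix such functions in advance wherever they exist.

**Lemma 1.** *If a prompt does not separate $J$, there are $Q_j\in\mathcal Q(\pi_j)$ with $H^2(\tilde Q_1,\tilde Q_j)\le k\alpha$ for all $j$.*

This is proved in Appendix A.1. Next, let $\pi_J\propto\prod_j\pi_j^{1/k}$ at each prompt, and define the *spread*
$$S_x(J)=-\tau\log\sum_y\prod_j\pi_j(y|x)^{1/k}=\min_p\ \frac\tau k\sum_j\mathrm{KL}(p\|\pi_j(\cdot|x)).$$
The minimum is attained at $p=\pi_J(\cdot|x)$. Taking $p=\pi_{\rm ref}(\cdot|x)$ shows that $S_x(J)\le1$.

> **Algorithm 1**
>
> **Inputs:** the data, the model, $C$, $\sigma$ and the feedback law.
>
> 1. For each $J\in\Pi^k$ and $j\le k$, multiply the values of $E_j$ over the records whose prompts separate $J$. Discard $\pi_j$ if the product is at least $L^3kM^k$.
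> 2. Among $k$-tuples of surviving policies, with repetition allowed, choose $J$ to maximise $S(J)=\frac1n\sum_iS_{x_i}(J)$.
>
> **Output:** $\pi_J$, or $\pi_{\rm ref}$ if no policy survives.

*Proof of the upper bounds in Theorem 1.* Given the prompts, each product attached to $\pi^*$ has mean at most one. By Markov's inequality and a union bound, $\pi^*$ survives with probability at least $1-L^{-3}$. We work on this event.

Let $J$ be a tuple of survivors that is separated by $n_J$ of the sampled prompts. Multiplying its $k$ products and using (4) gives $\alpha n_J\le\log(L^3kM^k)$, so $n_J/n=O(L^{-3})$. At the other prompts, Lemma 1 and Proposition 2 bound the spread. Since $L^{-3}=o(\Lambda^{-2})$,
$$S(J)\le(1+o(1))\,\kappa(C)/(2\tau\Lambda^2).\tag{5}$$

Now let $J$ be the maximiser, and write $\hat K(\pi,\pi')=\frac\tau n\sum_i\mathrm{KL}(\pi(\cdot|x_i)\|\pi'(\cdot|x_i))$. Some entry $\pi_j$ of $J$ has $\hat K(\pi_J,\pi_j)\le S(J)$. Replace that entry by $\pi^*$ to obtain $J'$. By Hoeffding's lemma,
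$$S_x(J')-S_x(J)=-\tau\log\mathbb E_{\pi_J}e^{(g_{\pi^*}-g_{\pi_j})/(k\tau)}\ \ge\ \frac1k\,\mathbb E_{\pi_J}[g_{\pi_j}-g_{\pi^*}]-\frac2{\tau k^2}.$$
Averaging over the sampled prompts and using $S(J')\le S(J)$ gives
$$\hat K(\pi_J,\pi^*)\le\hat K(\pi_J,\pi_j)+\frac2{\tau k}\le S(J)+O(L^{-3}).\tag{6}$$

Finally, $\tau\mathrm{KL}(\pi_J\|\pi^*)\in[0,3]$ at every prompt and for every tuple. Hoeffding's maximal inequality gives
$$\mathbb E\max_J|\mathrm{Reg}(\pi_J)-\hat K(\pi_J,\pi^*)|=O\big(\sqrt{k\log M/n}\big)=O(L^{-3}).$$
The event that $\pi^*$ is discarded also contributes $O(L^{-3})$. Together with (5) and (6), this proves both bounds. ∎

## 4 Examples

**The bias of DRO.** Let $x,y\in\{\pm1\}$, with $\rho$ and $\pi_{\rm ref}$ uniform. Take
$$r(x,y)=\tfrac12+\sigma x,\qquad \mu(y|x)=\tfrac12\big(1+(1-1/C)xy\big).$$
Then $\pi^*=\pi_{\rm ref}$. Run DRO over constant value functions and the policies $\pi_\beta\propto e^{\beta y/\tau}$. This is linear regression of $r$ on $y$, so with infinite data it selects $\beta=\sigma(1-1/C)$. On the class $\{\pi_0,\pi_\beta\}$, DRO thus converges to the wrong policy, whereas Algorithm 1 with $V\equiv1/2$ is consistent.

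**An uninformative log.** In our hard instances, the logged reward has essentially a Laplace distribution and is independent of the response. A small shift changes a Laplace density by a bounded factor, which the behaviour policy can absorb. Opposite policies therefore explain the same log, except in its far tails.

The effect is large at ordinary parameter values. Take exact feedback, $\tau=0.01$, $C=10$ and $\sigma=1/2$, with two responses and two policies. Bound (13) below, with $\delta=\tau$, shows that after $10^{16}$ records every learner has worst-case expected $\mathrm{KL}(\hat\pi\|\pi^*)$ above $0.41$. Ignoring the data and returning $\pi_{\rm ref}$ gives $0.434$. On the same instances, one prompt seen with both responses reveals $\pi^*$.

## 5 Related work

**Regularised offline learning.** Zhao et al. (2025) prove $\tilde O(1/\varepsilon)$ sample complexity under single-policy coverage. They assume a realisable reward class, which also realises $V^*$. Ji et al. (2026) treat multi-armed bandits. Cao et al. (2026) need only a realisable policy class, but their bounds use several responses per prompt. Algorithm 1 lies outside the family of gradient updates covered by their necessity result. We know of no earlier consistent estimator, or minimax rate, under (2) alone.

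**Removing the value function.** Gao et al. (2024) cancel it by taking reward differences. Xu et al. (2026) characterise the policy obtained when it is replaced by the mean reward.

**Confounding and selection.** Equation (1) is a partially linear model (Robinson, 1988) in which neither nuisance function can be learned. Drawing the nuisance at random over covariates that never repeat is the device of Robins and Ritov (1997), and our thumbs bound is essentially their argument. Extracting information from tails goes back to identification at infinity (Chamberlain, 1986). The closest phenomenon we know is due to Ma et al. (2024): a Gaussian mean remains estimable under bounded selection bias, at a logarithmic rate. There the shape of the base law is known. Here the value error has an arbitrary bounded law, and the target is a policy in a general class.

**Techniques.** Lemma 1 is a $k$-fold form of the saddle-point tests of Goldenshluger et al. (2015), which build on work of Le Cam and Birgé. Step 2 of Algorithm 1 follows the core-set idea of Bădoiu and Clarkson (2003). Hermite estimators and moment matching are standard for Gaussian noise (Cai and Low, 2011; Wu and Yang, 2020). The expansion in Lemma 2 is a generating function of Meixner–Pollaczek type.

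## 6 Conclusion and limitations

Single-trajectory data with exact or Gaussian rewards determine the optimal policy even when the value function is wrong and the behaviour policy is unknown. The best possible convergence is logarithmic, and Theorem 1 gives its exact constant. This is an algorithm-independent argument for investing in a good value model or in a second response.

The results are worst-case and asymptotic. The hard class depends on $n$, and the lower-order terms in the upper bound deteriorate as $\tau\to0$. Algorithm 1 needs $C$, $\sigma$ and the noise law, and it is not computationally efficient. We have run no experiments, and real logs may have structure that permits faster learning.

# APPENDICES

## A Mathematical Proofs

### A.1 Proof of Lemma 1

The laws in $\mathcal Q(\pi)$ live on a fixed compact set. Their coverage condition says that $\int f(u)\,dQ_y\ge\frac{\pi(y)}C\int f(u)\,dQ$ for every continuous $f\ge0$. Hence $\mathcal Q(\pi)$ is convex and weakly compact.

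For bounded continuous $T_1,\dots,T_k$ with $\sum_jT_j=0$, put $\Phi(T,Q)=\sum_j\int e^{T_j}d\tilde Q_j$. This is convex and continuous in $T$, and affine and continuous in $Q\in\prod_j\mathcal Q(\pi_j)$. By the minimax theorem of Sion (1958), $\inf_T\max_Q\Phi=\max_Q\inf_T\Phi$.

Suppose this value is below $k(1-\alpha)$. For some $T$, the numbers $A_j=\max_{Q_j}\int e^{T_j}d\tilde Q_j$ then have mean below $1-\alpha$, and so have product at most $e^{-k\alpha}$. The functions $E_j=e^{T_j}/A_j$ satisfy (4), contrary to the hypothesis.

So some $Q$ has $\Phi(T,Q)\ge k(1-\alpha)$ for every $T$. For $j\neq1$, take $T_1=-T_j=f$ and the other components zero. This gives
$$\int e^fd\tilde Q_1+\int e^{-f}d\tilde Q_j\ge2-k\alpha.$$
The infimum of the left side over $f$ is $2-H^2(\tilde Q_1,\tilde Q_j)$, as one sees by truncating $\frac12\log(d\tilde Q_j/d\tilde Q_1)$ and approximating by continuous functions. ∎

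### A.2 Proof of Proposition 2

A subscript $j$ refers to $(\pi_j,Q_j)$. "For most $y$" means outside a set, possibly depending on $j$, of $\pi_{\rm ref}$-mass $O(L^{-3})$. Since $|g_j|\le1$, such a set has mass $O(L^{-3})$ under every policy in $\Pi$. For any $a<b$, Proposition 1 and Markov's inequality give
$$|\psi_j-g_j-m_j|\le\frac{3\log L}{b-a}\quad\text{for most }y.\tag{7}$$

Fix $\epsilon\in(0,1/4)$; constants may now depend on it. We will find $a<0<b$, depending only on $(\pi_1,Q_1)$, such that $b-a\ge(1-3\epsilon)\Lambda$ and, for each $j$ and most $y$,
$$F_j(y,\lambda)/F_1(y,\lambda)=1+o(1)\qquad\text{for }\lambda\in\{a,b\}.\tag{8}$$

**Why (8) suffices.** Let $\bar\pi\propto\pi_{\rm ref}e^{\psi_1/\tau}$. Then $\bar\pi\propto\pi_je^f$, where $f=(\psi_1-g_j-m_j)/\tau$ satisfies $|f|\le3/\tau$. For most $y$, (8) gives $\tau(b-a)f=D_j+o(1)$, and then (7) gives $f=o(1)$. With $p_t\propto\pi_je^{tf}$, differentiation in $t$ yields
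$$\mathrm{KL}(\bar\pi\|\pi_j)=\int_0^1t\,\mathrm{Var}_{p_t}(f)\,dt.\tag{9}$$
By Proposition 1,
$$\mathrm{Var}_{p_t}(f)\le\frac{\mathbb E_{\pi_j}f^2e^{tf}}{\mathbb E_{\pi_j}e^{tf}}\le\frac{\kappa(C)+o(1)}{\tau^2(b-a)^2}+O(L^{-3}).$$
Since $\epsilon$ is arbitrary, the proposition follows.

**Proof of (8) for exact feedback.** Let $m$ be a median of $u_1$ under $Q_1$, and let $\zeta=1/L$. Define
$$G^+=\{y:g_j\le g_1+\zeta\},\qquad G^-=\{y:g_j\ge g_1-\zeta\}.$$
Outside $G^+$ we have $\pi_1<e^{-\zeta/\tau}\pi_j$, so $\pi_1(G^+)\ge1-e^{-\zeta/\tau}$. Similarly, $\pi_1(G^-)\ge e^{-2/\tau}\pi_j(G^-)\ge e^{-2/\tau}(1-e^{-\zeta/\tau})$.

By coverage, the event $\{y\in G^+,\,u_1\ge m\}$ has $Q_1$-probability $\Omega(1/L)$. On this event, $u_j\ge m-\zeta$. Since $\mathrm{TV}(Q_1,Q_j)$ is exponentially small, $Q_j(u_j\ge m-\zeta)\ge L^{-2}$ for large $L$. Using $G^-$ in the same way gives $Q_j(u_j\le m+\zeta)\ge L^{-2}$. Hence, for all $j$ and all $a<0<b$,
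$$Z_j(b)\ge L^{-2}e^{b(m-\zeta)},\qquad Z_j(a)\ge L^{-2}e^{a(m+\zeta)}.\tag{10}$$

Put $\ell=L-15\log L$ and
$$b=\frac{\ell}{\sigma-m+\zeta},\qquad a=-\frac{\ell}{\sigma+m+\zeta}.$$
Then $b-a\ge2\ell/(\sigma+\zeta)=(1-o(1))\Lambda$.

Let $H_y^2=H^2(Q_{1,y},Q_{j,y})$. These terms sum to at most $2L^9e^{-L}$, so $H_y^2\le2L^{12}e^{-L}\pi_{\rm ref}(y)$ for most $y$. For such a $y$, choose $i\in\{1,j\}$ with the larger $g_i(y)$. Under both measures, $z\le g_i(y)+\sigma$. The triangle inequality in $L^2$ gives
$$\Big(\sqrt{F_1(y,b)}-\sqrt{F_j(y,b)}\Big)^2\le H_y^2\,e^{b(g_i(y)+\sigma)}.$$
By (3) and (10), the right side is $O(L^{14}e^{\ell-L})F_i(y,b)=o(F_i(y,b))$. This is (8) for $b$. For $a$, choose the smaller $g_i(y)$ and use $z\ge g_i(y)-\sigma$. ∎

For Gaussian feedback we first approximate exponentials by polynomials. Put $\sigma'=(1+\epsilon/2)\sigma$.

**Lemma 2.** *There are $c>0$ and continuous functions $a_0<0<b_0$ on $[-\sigma,\sigma]$, with $b_0-a_0\ge(1-\epsilon)\varpi/\sigma$, such that the following holds for all large $d$ and all $|m|\le\sigma$. Let $a=d\,a_0(m)$ and $b=d\,b_0(m)$. On the interval $|t+m|\le\sigma'$, each of $e^{at}$ and $e^{bt}$ is within $e^{-cd}(e^{at}+e^{bt})$ of a polynomial of degree at most $d$.*

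*Proof.* Let $R=(1+\epsilon)\sigma$ and $\vartheta=\arccos(-m/R)$, which stays in a compact subset of $(0,\varpi)$. Define
$$\phi(w)=\frac1{\mathrm iR\sin\vartheta}\log\frac{1+we^{\mathrm i\vartheta}}{1+we^{-\mathrm i\vartheta}},\qquad\text{so that}\qquad \phi'(w)=\frac{2}{R(1+2w\cos\vartheta+w^2)}.$$
The Möbius map sends the unit disc onto the half-plane $\vartheta-\varpi<\arg<\vartheta$. So $\phi$ maps the disc onto the strip $\phi(-1)<\mathrm{Re}<\phi(1)$, whose width is at least $\varpi/R$. Also $\phi(0)=0$ and $\phi'(\pm1)=1/(R\mp m)$.

Expand $e^{dt\phi(w)}=\sum_lW_l(t)w^l$. Each $W_l$ is a real polynomial of degree at most $l$, and Cauchy's estimate gives $|W_l(t)|\le e^{dt\phi(\operatorname{sgn}t)}$.

For a small fixed $\eta>0$, set $b_0=\phi(1-\eta)$ and $a_0=\phi(-1+\eta)$. Then $b_0-a_0\ge\varpi/R-O(\eta)$, as required. Truncating the series after degree $d$ at $w=\pm(1-\eta)$ leaves an error of at most $\eta^{-1}e^{-\eta d}e^{dt\phi(\operatorname{sgn}t)}$.

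On the stated interval, $|t|\phi'(\operatorname{sgn}t)\le1-c_0$, where $c_0=(R-\sigma')/(2R)$. Therefore
$$dt\,\phi(\operatorname{sgn}t)\le\max(at,bt)+(1-c_0)\eta d+O(\eta^2d).$$
Taking $\eta$ small enough finishes the proof. ∎

**Proof of (8) for Gaussian feedback.** Let $d=\lfloor(1-\epsilon)L/\log L\rfloor$.

*Step 1: the moments agree.* Let $\xi,\xi'$ be independent $N(0,\nu^2)$ variables, and let $h_l(w)=\mathbb E(w+\mathrm i\xi')^l$. For $l\le d$ and $|z|\le3/2$,
$$\mathbb Eh_l(z+\xi)=z^l,\qquad \mathbb Eh_l(z+\xi)^2\le\mathbb E|z+\xi+\mathrm i\xi'|^{2l}\le e^{O(d)}d^d\le e^{(1-\epsilon)L+o(L)}.$$
Cauchy–Schwarz and the Hellinger bound give
$$\sum_{l\le d}\sum_y\Big|\int z^l\,d(Q_{1,y}-Q_{j,y})\Big|\le e^{-\epsilon L/2+o(L)}.$$
So for most $y$, all these moment differences are at most $e^{-\epsilon L/3}\pi_{\rm ref}(y)$.

Let $W$ have degree at most $d$ and be bounded by $e^{O(d)}$ on a subinterval of $[-3,3]$ of length at least $\sigma$. Lagrange interpolation at equally spaced nodes shows that its coefficients are $e^{O(d)}$. Since $Q_1(y)\ge e^{-1/\tau}\pi_{\rm ref}(y)/C$, for most $y$ and all such $W$ we have
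$$\Big|\int W\,d(Q_{1,y}-Q_{j,y})\Big|\le e^{-\epsilon L/4}Q_1(y).\tag{11}$$
In particular, $Q_j(y)\le2Q_1(y)$.

*Step 2: the policies roughly agree.* For $\lambda=\pm\sqrt d$, the Taylor polynomial of degree $d$ approximates $e^{\lambda z}$ to within $e^{-d}$ on $|z|\le3/2$. Also $F_1(y,\lambda)\ge e^{-2\sqrt d}Q_1(y)$. Thus (11) gives $F_j(y,\lambda)/F_1(y,\lambda)=1+o(1)$ for most $y$.

Applying (7) with these exponents to both $Q_1$ and $Q_j$ shows that $g_j-g_1$ equals a constant plus $o(1)$ for most $y$. The constant is itself $o(1)$, because $\mathbb E_{\pi_1}e^{(g_j-g_1)/\tau}=1$ and $|g_j-g_1|\le2$.

*Step 3: the final exponents.* Take $a,b$ from Lemma 2. The resulting $m_1$ is a continuous function of $m$ that maps $[-\sigma,\sigma]$ into itself. We may therefore choose $m$ so that $m_1=m$. For large $L$, we have $b-a\ge(1-3\epsilon)\Lambda$.

Put $t=z-\psi_1(y)$. By (7) and Step 2, for most $y$ both $Q_{1,y}$ and $Q_{j,y}$ are supported on $|t+m|\le\sigma'$. Let $A_i=\int e^{at}dQ_{i,y}$ and $B_i=\int e^{bt}dQ_{i,y}$. The definition of $\psi_1$ gives $A_1=B_1$, and $a<0<b$ gives $A_1+B_1\ge Q_1(y)$. By Lemma 2 and (11),
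$$|A_j-A_1|+|B_j-B_1|\le o(1)\,(A_1+B_1+A_j+B_j).$$
Hence $A_j/A_1$ and $B_j/B_1$ are both $1+o(1)$, which is (8). ∎

### A.3 Proof of the lower bounds

Take $V\equiv1/2$ and $y\in\{-1,0,1\}$, with $\pi_{\rm ref}(\pm1)=\theta/2$. Omit the response $0$ if $\theta=1$. For $0<\delta<\sigma$ and a sign $s$, let $\pi_s\propto\pi_{\rm ref}e^{s\delta y/\tau}$, and put
$$\Gamma=\tau\log\big(1-\theta+\theta\cosh(\delta/\tau)\big).$$
Note that $\pi_s\le e^{\delta/\tau}\pi_{\rm ref}$. We use the following form of Assouad's argument.

**Lemma 3.** *Let $P_+,P_-$ be laws of $(y,z)$. Suppose that under $P_s$ the variable $v=z-s\delta y$ satisfies $|v|\le\sigma-\delta$ and $P_s(y\mid v)\ge\pi_s(y)/C$. Then, with $B=\lfloor\log_2M\rfloor$,*
$$\mathcal R(n,M)\ge\Gamma\Big(1-\sqrt{n/B}\;H(\tilde P_+,\tilde P_-)\Big).$$

*Proof.* Let $\rho$ be uniform on $B$ blocks of $N$ prompts each. Let $\Pi$ consist of the $2^B$ policies that use one sign on each block.

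Draw the signs uniformly. For each prompt in a block of sign $s$, independently draw $v(x)$ from the law of $v$ under $P_s$, and set
$$r(x,y)=\tfrac12+v(x)+s\delta y,\qquad \mu(\cdot|x)=P_s(\cdot\mid v(x)).$$
All rewards lie within $\sigma$ of $1/2$, and hence so does $V^*$. Thus (2) holds.

A prompt repeats with probability at most $n^2/N$. Apart from this event, the records can be coupled with independent draws from $\tilde P_s$ at uniformly chosen prompts. By subadditivity of $H^2$, flipping one sign changes the law of the data by at most $\sqrt{n/B}\,H(\tilde P_+,\tilde P_-)+2n^2/N$ in total variation.

For every distribution $p$,
$$\tau\mathrm{KL}(p\|\pi_+)+\tau\mathrm{KL}(p\|\pi_-)=2\tau\mathrm{KL}(p\|\pi_{\rm ref})+2\Gamma\ge2\Gamma.$$
So the expected regret on each block is at least $\Gamma$ times one minus that total variation. Average over the blocks and let $N\to\infty$. ∎

**Thumbs feedback.** Take $\theta=1$ and $\delta=\gamma\sigma/2$, where $\gamma\in(0,1)$ is small enough that $e^{\delta/\tau}\le C(1-\gamma)$. Let $v=\pm\sigma/2$ with equal probability, and let $P_s(y\mid v)=\frac12(1-s\gamma y\operatorname{sgn}v)$. Then $y$ is uniform and $\mathbb E[z\mid y]=0$ for both signs. Hence $\tilde P_+=\tilde P_-$, and $\mathcal R\ge\Gamma>0$. ∎

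**A common law for the other two cases.** Fix $C'\in(1,C)$ and let $\theta$ attain $\kappa(C')$. For $\lambda>0$, put
$$\omega^2=1+2(C'-1)/\theta,\qquad \delta=(\log\omega)/\lambda.$$
Let $P$ have density proportional to $\pi_{\rm ref}(y)\,\omega^{|y|}e^{-\lambda|z|}$.

Fix $s$ and condition on $v=z-s\delta y$. After division by $e^{-\lambda|v|}$, the response $0$ has weight $1-\theta$. One of the responses $\pm1$ has weight $\theta/2$, and the other has weight in $[\theta/2,\theta\omega^2/2]$. The total is at most $C'$. So, for both signs,
$$P(y\mid v)\ge\pi_{\rm ref}(y)/C'.\tag{12}$$

Fix $\epsilon>0$. We will choose $\lambda\to\infty$ with $2\lambda\le(1+O(\epsilon))\Lambda$, and construct $P_s$ with two properties:

1. The ratio $dP_s/dP$ vanishes for $|v|>\sigma-\delta$ and is uniformly $1+o(1)$ elsewhere.
2. $H^2(\tilde P_+,\tilde P_-)=o(e^{-L})$.

By (12) and the first property, Lemma 3 applies for large $L$. Since $n/B\le2e^L$, the second property gives
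$$\mathcal R\ge(1-o(1))\frac{\theta\delta^2}{2\tau}=(1-o(1))\frac{\kappa(C')}{2\tau(2\lambda)^2}.$$
Letting $\epsilon\to0$ and $C'\to C$ then gives the lower bounds of Theorem 1.

**Exact feedback.** Let $P_s$ be $P$ conditioned on $|v|\le\sigma-\delta$. The excluded event has probability at most $P(|z|>\sigma-2\delta)=\omega^2e^{-\lambda\sigma}$. Therefore $H^2(P_+,P_-)\le4\omega^2e^{-\lambda\sigma}$, and $\lambda=(1+\epsilon)L/\sigma$ has the required properties. ∎

The same construction gives a finite-sample bound. Take $0<\delta<\min(\sigma/2,\tau\log C)$, $\theta=1$ and $C'=Ce^{-\delta/\tau}$. Conditioning on $v$ preserves (12) exactly, so
$$\mathcal R(n,2)\ge\tau\log\cosh(\delta/\tau)\,\Big(1-2\sqrt n\;\omega^{1-\sigma/(2\delta)}\Big),\qquad \omega^2=2Ce^{-\delta/\tau}-1.\tag{13}$$

**Gaussian feedback.** We use a theorem of Mhaskar and Saff (1984): *for a real polynomial $W$ of degree at most $N$, the maximum of $|W(w)|e^{-|w|}$ over $\mathbb R$ is attained in $|w|\le\varpi N/2$.*

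Set
$$d=\Big\lceil\frac{(1+\epsilon)L}{\log L}\Big\rceil,\qquad \lambda=\frac{(1+3\epsilon)\varpi d}{2\sigma},\qquad X=\lambda(\sigma-2\delta).$$
For large $L$, we have $X\ge(1+2\epsilon)\varpi d/2$.

Let $W$ have degree at most $d$, and let $A=\max_w|W(w)|e^{-|w|}$. Applying the theorem to $w^qW(w)$, with $q=\lceil\epsilon d\rceil$, gives
$$|W(w)|e^{-|w|}\le A\Big(\frac{\varpi(d+q)}{2|w|}\Big)^q.$$
The integral of this bound over $|w|>X$ is $Ae^{-\Omega(d)}$.

On the other hand, the maximum $A$ is attained in $|w|\le\varpi d/2$. Markov's inequality for polynomial derivatives, on an interval of length two around that point, gives $\int_{|w|\le X}|W|e^{-|w|}dw=\Omega(A/d^2)$. After rescaling, with $I=\{|z|\le\sigma-2\delta\}$, we obtain uniformly in $W$
$$\int_{I^c}|W(z)|e^{-\lambda|z|}dz\le o(1)\int_I|W(z)|e^{-\lambda|z|}dz.\tag{14}$$

The set $\{|z-s\delta y|>\sigma-\delta\}$ lies in $I^c$. By (14) and the Hahn–Banach theorem in $L^1(I,e^{-\lambda|z|}dz)$, there is a function $f_{s,y}$, supported on $I$ and uniformly $o(1)$, such that
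$$\int f_{s,y}W e^{-\lambda|z|}dz=\int_{|z-s\delta y|>\sigma-\delta}We^{-\lambda|z|}dz\qquad\text{whenever }\deg W\le d.$$
Define
$$\frac{dP_s}{dP}=\mathbf 1\{|z-s\delta y|\le\sigma-\delta\}+f_{s,y}(z).$$
This is a probability law with the first property. Moreover, $P_+$ and $P_-$ have the same marginal on $y$ and the same first $d$ conditional moments of $z$.

Condition on $y$ and recentre $z$ at the common mean, so that $|z|\le1$. By Jensen's inequality, each smoothed density is at least $e^{-1/(2\nu^2)}$ times the $N(0,\nu^2)$ density. Expanding the difference of the two densities in Hermite polynomials gives
$$H^2\le\chi^2\le e^{1/(2\nu^2)}\sum_{l>d}\frac{4}{\nu^{2l}\,l!}=e^{-d\log d+O(d)}=o(e^{-L}).$$
Averaging over $y$ proves the second property, and completes the proof of Theorem 1. ∎

## B Two responses, or an exact value function

We record the standard comparison used in Section 3.1. Over $M$ uniformly bounded functions that include the regression function, least squares with sub-Gaussian noise has expected squared error $O(\log M/n)$.

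If $\sigma=0$, regress $r_i-V(x_i)$ on $g_\pi(x_i,y_i)$. If each prompt has two independent responses, regress the difference of their rewards on $g_\pi(x,y)-g_\pi(x,y')$. In both cases, the fitted policy has
$$\mathbb E\,\mathbb E_{x\sim\rho}\mathrm{Var}_{\mu}(g_{\hat\pi}-g_{\pi^*})=O(\log M/n).$$
Apply (9) with $f=(g_{\hat\pi}-g_{\pi^*})/\tau$, for which $p_t\le e^{4/\tau}\pi^*\le Ce^{4/\tau}\mu$. This gives $\mathbb E\,\mathrm{Reg}(\hat\pi)=O(\log M/n)$ for all three kinds of feedback.
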